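# Empirical processes of independence for dependent observations: necessary and sufficient conditions for weak convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized empirical process that tests independence of a random element and an event. The elements form a stationary sequence in a standard Borel space. Under the null hypothesis the events are independent of one another and of this sequence. For a given marginal law we determine all separable classes of functions on which the process converges to the Brownian bridge (i) for every absolutely regular sequence, with no mixing rate, and (ii) for every ergodic sequence. Both criteria involve weighted Gaussian inequalities of type 2. They coincide for classes of sets and differ for classes of functions. Finiteness of the bracketing entropy integral implies neither.

**Keywords:** empirical processes of independence, Donsker classes, ergodic sequences, absolute regularity, type 2, random censoring.

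## Introduction

We ask whether an event is independent of a random element observed together with it, when successive observations may depend on each other. Lifetimes recorded in a slowly changing environment are a typical example.

Let $X=(X_k)_{k\ge1}$ be a strictly stationary sequence with marginal law $Q$ in a standard Borel space $(\mathcal X,\mathcal B)$. Let $\delta_k$ be the indicator of an event $A_k$. We assume that, given the whole sequence $X$, the $\delta_k$ are independent and
$$P(\delta_k=1\mid X)=\rho(X_k),\qquad p=Q\rho\in(0,1). \tag{1}$$
Here and below $\mu f=\int f\,d\mu$. Independent identically distributed (i.i.d.) pairs $(X_k,\delta_k)$ with $0<P(A_k)<1$ always satisfy (1). The hypothesis $\mathcal H$ of independence of $X_k$ and $A_k$ means that $\rho=p$ $Q$-a.e. Put $Q_1=\rho Q$, $Q_0=Q-Q_1$, and
$$Q_nf=\frac1n\sum_{k\le n}f(X_k),\qquad Q_{1n}f=\frac1n\sum_{k\le n}\delta_kf(X_k),\qquad p_n=\frac1n\sum_{k\le n}\delta_k .$$
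The signed measure $\Lambda=Q_1-pQ$ vanishes exactly under $\mathcal H$. Its estimate is $\Lambda_n=Q_{1n}-p_nQ_n$.

Abdushukurov and Kakadjanova [1, Theorem 2.3] proved that the normalized process $\Lambda_n-\Lambda$, indexed by a class $\mathcal F$, has a Gaussian limit, and that under $\mathcal H$ this limit is the $Q$-Brownian bridge. They assumed i.i.d. pairs and finite bracketing entropy integrals with respect to $Q_0$ and $Q_1$. A sequential version is given in [2], and a version with covariates in [3].

We remove the independence of the $X_k$ and replace the entropy assumption by conditions that are necessary as well as sufficient. For separable $\mathcal F$ and under $\mathcal H$, Theorem 2.3 shows that the Brownian bridge limit holds

- for i.i.d. observations if and only if $\mathcal F$ is $Q$-Donsker;
- for all absolutely regular sequences with marginal $Q$ if and only if $\mathcal F$ is $Q$-Donsker and satisfies a type 2 inequality with an integrable weight;
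- for all ergodic sequences with marginal $Q$ if and only if $\mathcal F$ is totally bounded in $L_2(Q)$ and satisfies a local form of that inequality.

The first statement follows from classical tools. We include it, with its counterpart under alternatives, so that Theorem 2.3 of [1] is contained in our results. The other two statements are the main contribution.

## 1. Empirical processes of independence

For $\mathcal F\subset\mathcal L_2(Q)$ the process of [1] is
$$\Delta_nf=a_n(\Lambda_n-\Lambda)f,\qquad a_n=\Big(\frac n{p_n(1-p_n)}\Big)^{1/2}, \tag{2}$$
with $a_n=0$ if $p_n\in\{0,1\}$. It does not change when a constant is added to $f$. **We therefore assume throughout that $Qf=0$ for all $f\in\mathcal F$.** A class of sets is identified with the class of functions $1_C-Q(C)$. Write $\|Z\|_{\mathcal G}=\sup_{g\in\mathcal G}|Zg|$ and
$$\mathcal F_r=\{f-g:\ f,g\in\mathcal F,\ Q(f-g)^2<r^2\}.$$

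We call $\mathcal F$ *separable* if it has a countable subclass such that every $f\in\mathcal F$ is the limit, pointwise and in $L_2(Q)$, of a sequence from that subclass. All suprema below can then be computed on the subclass, so in proofs we take separable classes to be countable.

The $Q$-Brownian bridge $G$ is the centred Gaussian process with covariance $Q(fg)$. The relation of interest is
$$\Delta_n\Rightarrow G\quad\text{in }l^\infty(\mathcal F), \tag{3}$$
where limits are always required to be tight. By [4, Section 1.5], (3) holds if and only if the finite-dimensional laws converge, $\mathcal F$ is totally bounded in $L_2(Q)$, and
$$\lim_{r\to0}\limsup_{n\to\infty}P(\|\Delta_n\|_{\mathcal F_r}>u)=0\quad\text{for all }u>0. \tag{4}$$

For dependent observations $\sqrt n(Q_n-Q)f$ may be unbounded in probability. Outside $\mathcal H$ we therefore also use the conditionally centred process
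$$\hat\Delta_nf=a_n\big(\Lambda_nf-E[\Lambda_nf\mid X]\big),$$
which equals $\Delta_nf$ under $\mathcal H$. Since $n\Lambda_nf=\sum_k\delta_k(f(X_k)-Q_nf)$, we have
$$\hat\Delta_nf=\kappa_n(S_nf-S_n1\cdot Q_nf),\qquad S_nf=\frac{\sum_{k\le n}(\delta_k-\rho(X_k))f(X_k)}{\sqrt{np(1-p)}}, \tag{5}$$
where $\kappa_n=a_n\sqrt{p(1-p)/n}$. If $X$ is ergodic, so is the sequence of pairs $(X_k,\delta_k)$, and $\kappa_n\to1$ a.s.

We need the following facts on Donsker classes [4, Lemma 2.3.11, Corollary 2.3.12, Lemma 2.9.1]. Let $Y_i$ be i.i.d. with law $Q$. A separable centred class is $Q$-Donsker if and only if it is totally bounded in $L_2(Q)$ and
$$\lim_{r\to0}\limsup_{n\to\infty}E\sup_{g\in\mathcal F_r}\Big|n^{-1/2}\sum_{i\le n}g(Y_i)\Big|=0. \tag{6}$$
In that case (6) also holds with $\zeta_ig(Y_i)$ in place of $g(Y_i)$, where the $\zeta_i$ are independent standard normal variables, independent of the $Y_i$.

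The sequence $X$ is *absolutely regular* if its $\beta$-mixing coefficients $\beta(q)$ tend to zero. Such a sequence is ergodic.

Uniform limit theorems for the ordinary empirical process usually assume a mixing rate; see, for example, [5]. For martingale sums such as $S_n$, sufficient conditions of entropy type can be found in [6–8]. The uniform law of large numbers along all ergodic sequences was studied in [9, 10], and our question is a central limit counterpart of that problem. The link between type 2 and the central limit theorem goes back to [11]. Gaussian suprema over finitely supported measures were used in [12] to characterize uniform Donsker classes. The conditions below adapt these ideas to a fixed marginal law and an arbitrary dependence structure.

## 2. Asymptotic results

For a finite measure $\mu$ let $W_\mu$ be the centred Gaussian process on $\mathcal L_2(\mu)$ with covariance $\mu(fg)$. We measure the size of a class $\mathcal G$ by
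$$\gamma(\mathcal G,\mu)=E\|W_\mu\|_{\mathcal G}^2,$$
understood as the supremum over finite subclasses. Clearly $\gamma(\mathcal G,c\mu)=c\gamma(\mathcal G,\mu)$. The process $W_{\mu+\nu}$ is a sum of independent copies of $W_\mu$ and $W_\nu$. Hence $\gamma$ is nondecreasing in $\mu$, and $\gamma^{1/2}$ is subadditive in $\mu$.

The equivalence of Gaussian moments [13, Chapter 3] and the Paley–Zygmund inequality give a universal $c_0>0$ such that
$$P\big(\|W_\mu\|^2_{\mathcal G}>\gamma(\mathcal G,\mu)/2\big)\ge c_0 \tag{7}$$
whenever $\mathcal G$ is finite and $\gamma(\mathcal G,\mu)>0$. In particular $\gamma(\mathcal G,\mu)^{1/2}\le C\,E\|W_\mu\|_{\mathcal G}$ for countable $\mathcal G$.

In the next two conditions the weights are measurable functions with values in $[0,\infty]$. The value $\infty$ allows a $Q$-null set to be ignored.

**(T)** There is a weight $h$ with $Qh<\infty$ such that $\gamma(\mathcal F,\mu)\le\mu h$ for all finitely supported $\mu$.

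**(L)** The class $\mathcal F$ is totally bounded in $L_2(Q)$. For every $\varepsilon>0$ there are $r>0$ and finitely many weights $h_1,\dots,h_N$ with $Qh_l\le\varepsilon$ such that $\gamma(\mathcal F_r,\mu)\le\max_l\mu h_l$ for all finitely supported $\mu$.

Written out, (T) is the weighted type 2 inequality
$$E\sup_{f\in\mathcal F}\Big|\sum_i c_i\zeta_if(x_i)\Big|^2\le\sum_ic_i^2h(x_i).$$
Condition (L) implies (T): take a finite $r$-net $f_1,\dots,f_m$ in $\mathcal F$ and put $h=2\sum f_i^2+2\sum h_l$.

Both conditions have dual forms. For a finite measurable partition $\mathcal P$ of $\mathcal X$ put
$$V(\mathcal G,\mathcal P)=\sup\sum_j\lambda_j\gamma(\mathcal G,\mu_j). \tag{8}$$
The supremum is over all finite mixtures $Q=\sum_j\lambda_j\mu_j$, $\lambda_j>0$, of probability measures $\mu_j$ that agree with $Q$ on the cells of $\mathcal P$. Write $V(\mathcal G)$ when $\mathcal P=\{\mathcal X\}$.

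**Lemma 2.1.** *Let $\mathcal G\subset\mathcal L_2(Q)$ be countable.*

*(a) If $V=V(\mathcal G,\mathcal P)<\infty$, there are finitely many weights $h_l$ with $Qh_l\le2V$ such that*
$$\gamma(\mathcal G,\mu)\le\max_l\mu h_l\quad\text{for all finitely supported }\mu. \tag{9}$$

*(b) An inequality (9) with $Q$-integrable weights extends to all probability measures $\mu$ with bounded $Q$-density.*

*In particular, for separable $\mathcal F$, (T) is equivalent to $V(\mathcal F)<\infty$.*

The proof is a separation argument of the kind used in marginal duality [14].

**Proof.** (a) Merging null cells with other cells does not change $V$. So let $\mathcal P=\{B_1,\dots,B_N\}$ with $q_l=Q(B_l)>0$. Call a probability measure *admissible* if it gives mass $q_l$ to each $B_l$.

Enumerate $\mathcal G=\{g_1,g_2,\dots\}$. Choose increasing finite partitions $\mathcal P_m$ that refine $\mathcal P$ and generate $\mathcal B$, and put $g_i^m=E_Q(g_i\mid\mathcal P_m)$. Then $g_i^m\to g_i$ a.e. and in $L_2(Q)$. By thinning the sequence of partitions we may assume $\sum_{i\le m}Q(g_i-g_i^m)^2\le m^{-2}$. Let $\mathcal G^m=\{g_1^m,\dots,g_m^m\}$. Minkowski's inequality gives
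$$V(\mathcal G^m,\mathcal P)\le(V^{1/2}+1/m)^2=:V_m .$$

Let $K_m$ be the polytope of admissible mixtures of the measures $Q(\cdot\mid C)$, where $C$ runs over the non-null cells of $\mathcal P_m$. The measure $Q$ lies in the relative interior of $K_m$. The concave envelope of the continuous function $\gamma(\mathcal G^m,\cdot)$ on $K_m$ is at most $V_m$ at $Q$. An affine function supporting this envelope at $Q$ gives a $\mathcal P_m$-measurable function $u_m$ with
$$Qu_m\le V_m,\qquad\gamma(\mathcal G^m,\mu)\le\mu u_m\quad(\mu\in K_m). \tag{10}$$

We can take $u_m\ge0$. Indeed, let $c_l$ be its minimum over the non-null cells inside $B_l$. Applying (10) to a measure carried by minimizing cells gives $\sum q_lc_l\ge0$. Replacing $u_m$ on $B_l$ by $u_m-c_l+\sum_iq_ic_i$ changes none of the integrals in (10).

By Komlós' theorem [15], an $L_1$-bounded sequence has a subsequence whose Cesàro means converge a.e. Let $h$ be such a limit for $(u_m)$. Fatou's lemma gives $Qh\le V$. Put $h=\infty$ on the null cells of all $\mathcal P_m$. Do the same on the null set where the Cesàro convergence, or one of the convergences $g^m_i\to g_i$, fails.

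Let $\mu$ be finitely supported and admissible, with $\mu h<\infty$. It has the same cell masses as a member of $K_m$, so $\gamma(\mathcal G^m,\mu)\le\mu u_m$. Therefore
$$\gamma(\mathcal G,\mu)\le\liminf_m\gamma(\mathcal G^m,\mu)\le\liminf_m\mu u_m\le\mu h .$$
The bound $\gamma(\mathcal G,\mu)\le\mu h$ is trivial when $\mu h=\infty$.

Now let $\mu\ne0$ be any finitely supported measure, and put $t=\max_l\mu(B_l)/q_l$. Choose $y_l\in B_l$ with $q_lh(y_l)\le Q(h1_{B_l})$. Add to $\mu$ the mass $tq_l-\mu(B_l)$ at each $y_l$ and call the result $\mu'$. Then $\mu'/t$ is admissible, and
$$\gamma(\mathcal G,\mu)\le\gamma(\mathcal G,\mu')\le\mu'h\le\mu h+t\,Qh .$$
This is (9) with $h_l=h+(Qh)1_{B_l}/q_l$, and $Qh_l=2Qh\le2V$.

(b) Apply (9), for a finite subclass, to the empirical measures of an i.i.d. sample from $\mu$. The covariance matrices and the integrals of the $h_l$ converge a.s. Then take the supremum over finite subclasses.

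The last assertion follows from (a) with $\mathcal P=\{\mathcal X\}$, and from (b), which under (T) gives $V(\mathcal F)\le Qh$. $\square$

We begin with a theorem of Glivenko–Cantelli type.

**Theorem 2.1.** *Let $\mathcal F$ be separable and satisfy (T). Then $\mathcal F$ is totally bounded in $L_2(Q)$. If $X$ is ergodic, then almost surely*
$$\|Q_n\|_{\mathcal F}\to0,\qquad\|\Lambda_n-\Lambda\|_{\mathcal F}\to0,\qquad\sup_{f,g\in\mathcal F}|(Q_n-Q)(f-g)^2|\to0 .$$

**Proof.** Taking a point mass in (T) gives $f^2\le h$ for all $f\in\mathcal F$. Consider the class $\{f1_{\{h\le M\}}:f\in\mathcal F\}$, which is bounded by $\sqrt M$. By symmetrization and (T), for an i.i.d. sample from any law, the expected uniform deviation of the empirical measure over this class is at most $C\sqrt{M/n}$. The deviation is a reverse submartingale, so it tends to zero a.s. The class is thus universally Glivenko–Cantelli.

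By van Handel's theorem [10, Theorem 1.3], a countable, uniformly bounded, universal Glivenko–Cantelli class on a standard Borel space has finite $L_1$-bracketing numbers for every probability measure. By boundedness its $L_2(Q)$-bracketing numbers are finite as well.

On $\{h>M\}$ use the bracket $[-\sqrt h,\sqrt h]$, whose size tends to zero as $M\to\infty$. Hence $\mathcal F$ has finite $L_2(Q)$-bracketing numbers at all scales. It follows that $\{(f-g)^2:f,g\in\mathcal F\}$ has finite $L_1(Q)$-bracketing numbers. The three limits follow from the ergodic theorem, applied to $p_n$ and to the integrals of the bracket endpoints under $Q_n$ and $Q_{1n}$. $\square$

The next theorem gives the sufficient conditions. It does not assume $\mathcal H$. Put $v=\rho(1-\rho)/(p(1-p))$.

**Theorem 2.2.** *(a) Let $X$ be i.i.d. and let $\mathcal F$ be any $Q$-Donsker class. Then $\Delta_n$ converges weakly in $l^\infty(\mathcal F)$ to the centred Gaussian process with covariance*
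$$\frac{\operatorname{Cov}\big((\delta_1-p)f(X_1),\,(\delta_1-p)g(X_1)\big)}{p(1-p)} .$$

*(b) Let $X$ be absolutely regular, and let $\mathcal F$ be a separable $Q$-Donsker class satisfying (T). Then $\hat\Delta_n\Rightarrow W_{vQ}$ in $l^\infty(\mathcal F)$.*

*(c) Let $X$ be ergodic, and let $\mathcal F$ be separable and satisfy (L). Then $\hat\Delta_n\Rightarrow W_{vQ}$ in $l^\infty(\mathcal F)$. This also holds conditionally on $X$, for almost every realization of $X$.*

*Under $\mathcal H$ each of these statements gives (3).*

**Proof.** (a) We have
$$\sqrt n(\Lambda_n-\Lambda)f=n^{-1/2}\sum_{k\le n}\big((\delta_k-p)f(X_k)-\Lambda f\big)-\sqrt n(p_n-p)\,Q_nf .$$
The last term tends to zero in outer probability, uniformly in $f$. A centred Donsker class remains Donsker after multiplication by one bounded measurable function [4, Example 2.10.10]. So the first term converges, and Slutsky's lemma gives the claim. This argument works on any measurable space.

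(b), (c) We first show that $\hat\Delta_n\Rightarrow W_{vQ}$ whenever $X$ is ergodic, (T) holds, and
$$\lim_{r\to0}\limsup_{n\to\infty}P\big(\gamma(\mathcal F_r,Q_n)>\varepsilon\big)=0\quad\text{for all }\varepsilon>0. \tag{11}$$
The conditional second moment of $S_n1$ is bounded. By (5) and Theorem 2.1 it is therefore enough to treat $S_n$.

Given $X$, the summands of $S_n$ are independent and centred, and its covariance $Q_n(vfg)$ tends to $Q(vfg)$ a.s. The Lindeberg condition holds because $\max_{k\le n}h(X_k)/n\to0$ a.s. Hence the finite-dimensional laws converge, conditionally and so also unconditionally.

Conditional symmetrization, the contraction principle, and comparison of random signs with normal variables [13, Chapter 4] give, for countable $\mathcal G$,
$$E\big[\|S_n\|^2_{\mathcal G}\mid X\big]\le K\gamma(\mathcal G,Q_n),\qquad K=\frac{\pi}{2p(1-p)} . \tag{12}$$
Thus
$$P(\|S_n\|_{\mathcal F_r}>u)\le P(\gamma(\mathcal F_r,Q_n)>\varepsilon)+K\varepsilon/u^2,$$
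and (11) gives asymptotic equicontinuity. Total boundedness comes from Theorem 2.1. This proves the claim.

In case (c), condition (L) and the ergodic theorem give
$$\limsup_n\gamma(\mathcal F_r,Q_n)\le\max_lQh_l\le\varepsilon\quad\text{a.s.}$$
This implies (11). Together with (12) it also gives conditional asymptotic equicontinuity for almost every $X$.

In case (b), fix an integer $q$. Berbee's lemma [16] allows a random element to be replaced, on an enlarged probability space, by a copy independent of a given $\sigma$-field. The probability that the copy differs from the original is their $\beta$-coefficient. Apply this successively within each residue class modulo $q$. We obtain variables $X_k^*$, i.i.d. with law $Q$ within each class, such that $P(X_k\ne X_k^*)\le\beta(q)$.

The measure $Q_n$ is dominated by a sum of $q+1$ measures. The first $q$ put mass $1/n$ at the $X_k^*$, $k\le n$, of one residue class. The last puts mass $1/n$ at each $X_k$, $k\le n$, that differs from $X_k^*$. For the last measure we use $\gamma(\mathcal F_r,\mu)\le4\mu h$. By subadditivity and monotonicity, for every $M>0$,
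$$E\gamma(\mathcal F_r,Q_n)^{1/2}\le q\,E\gamma(\mathcal F_r,Q_n^*)^{1/2}+2\big(M\beta(q)+Q(h-M)_+\big)^{1/2},$$
where $Q_n^*$ is the empirical measure of $n$ i.i.d. observations. By (7) and the Gaussian form of (6), the first term vanishes as $n\to\infty$ and then $r\to0$. Letting $q\to\infty$ and then $M\to\infty$ proves (11). $\square$

**Remark 1.** Part (a) contains Theorem 2.3 of [1]. Use $L_2(Q_1)$-brackets on $\{\rho\ge1/2\}$ and $L_2(Q_0)$-brackets on its complement. This gives
$$N_{[\,]}(2\varepsilon,\mathcal F,L_2(Q))\le N_{[\,]}(\varepsilon,\mathcal F,L_2(Q_0))\,N_{[\,]}(\varepsilon,\mathcal F,L_2(Q_1)).$$
So the classes of [1] have a finite bracketing integral in $L_2(Q)$, and they are $Q$-Donsker [4, Theorem 2.5.6].

**Remark 2.** Under $\mathcal H$ and the assumptions of (b) or (c), the sequential process $a_nn^{-1}\lfloor ns\rfloor\Lambda_{\lfloor ns\rfloor}f$ (cf. [2]) converges in $l^\infty([0,1]\times\mathcal F)$. The limit is the centred Gaussian process with covariance $\min(s,t)Q(fg)$. Indeed, (5) holds for partial sums, and its second term is uniformly negligible because $\|Q_m\|_{\mathcal F}\to0$ a.s. Given $X$, the invariance principle under the Lindeberg condition applies to any finite set of functions. Doob's inequality extends (12) to the maximum over partial sums, with constant $4K$.

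We now show that the conditions of Theorem 2.2 cannot be weakened.

**Theorem 2.3.** *Let $\mathcal F$ be separable, fix $Q$ and $p\in(0,1)$, and assume (1) and $\mathcal H$. All sequences $X$ below are stationary with marginal $Q$.*

*(a) Convergence (3) holds for i.i.d. $X$ if and only if $\mathcal F$ is $Q$-Donsker.*

*(b) Convergence (3) holds for every absolutely regular $X$ if and only if $\mathcal F$ is $Q$-Donsker and satisfies (T).*

*(c) Convergence (3) holds for every ergodic $X$ if and only if $\mathcal F$ satisfies (L). Equivalently, $\mathcal F$ is totally bounded in $L_2(Q)$ and*
$$\inf_{r>0}\ \inf_{\mathcal P}V(\mathcal F_r,\mathcal P)=0. \tag{13}$$

*(d) If (T) holds, then $\|\Delta_n\|_{\mathcal F}=O_P(1)$ for every ergodic $X$. If (T) fails, there is an absolutely regular $X$ for which $\|\Delta_n\|_{\mathcal F}$ is not $O_P(1)$.*

**Proof.** Sufficiency in (a)–(c) is Theorem 2.2. The first half of (d) follows from (5), (12) and Theorem 2.1. In the rest of the proof the $\delta_t$ are i.i.d. and independent of everything used to construct $X$.

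*Step 1: a swapping inequality.* Put
$$D_nf=n\Lambda_nf=\sum_{t\le n}(\delta_t-p_n)f(X_t).$$
Then $|\Delta_nf|\ge2|D_nf|/\sqrt n$. Take $2m$ distinct indices $t_1,t_1',\dots,t_m,t'_m\le n$ and exchange $\delta_{t_i}$ with $\delta_{t_i'}$ for every $i$. This preserves $p_n$ and the law of $D_n$. The difference between the original and the new process is
$$R_mf=\sum_{i\le m}(\delta_{t_i}-\delta_{t_i'})\big(f(X_{t_i})-f(X_{t'_i})\big).$$
Hence, for countable $\mathcal G$ and $u>0$,
$$P(\|R_m\|_{\mathcal G}>u\sqrt n)\le2P(\|\Delta_n\|_{\mathcal G}>u). \tag{14}$$
This holds for any joint law of $X_1,\dots,X_n$.

*Step 2: necessity in (a).* Assume (3) for i.i.d. $X$. Then $\mathcal F$ is totally bounded. With $n=2m$, the process $m^{-1/2}R_m$ is the empirical process of the centred class $\{(\delta-\delta')(f(x)-f(x'))\}$. The $L_2$-metric of this class is a multiple of that of $\mathcal F$. By (4) and (14) the class is Donsker, so it satisfies (6).

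Write $\delta_{t_i}-\delta_{t_i'}=\epsilon_i|\delta_{t_i}-\delta_{t_i'}|$ with independent random signs $\epsilon_i$. Integrate out the absolute values and the $X_{t'_i}$. Jensen's inequality gives
$$2p(1-p)\,E\sup_{g\in\mathcal F_r}\Big|\sum_{i\le m}\epsilon_ig(X_{t_i})\Big|\le E\|R_m\|_{\mathcal F_r}.$$
By symmetrization $\mathcal F$ satisfies (6), so it is $Q$-Donsker.

*Step 3: the second half of (d).* Suppose (T) fails. By Lemma 2.1, $V(\mathcal F)=\infty$. For each $k\ge1$ choose a finite class $\mathcal G_k\subset\mathcal F$ and a finite mixture $Q=\sum_j\lambda_{kj}\mu_{kj}$ such that
$$\sum_j\lambda_{kj}\gamma_{kj}\ge k^22^{k+1},\qquad\gamma_{kj}:=\gamma(\mathcal G_k,\mu_{kj}). \tag{15}$$

Let $R_m^{kj}$ denote $R_m$ when all observations are independent, the $X_{t_i}$ have law $\mu_{kj}$, and the $X_{t_i'}$ have law $Q$. Since $Qf=0$, each summand has covariance $2p(1-p)(\mu_{kj}+Q)(fg)$. By the central limit theorem, monotonicity of $\gamma$, and (7), there is $m_k\ge1$ such that
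$$P\big(\|R_m^{kj}\|^2_{\mathcal G_k}>p(1-p)m\gamma_{kj}\big)\ge c_0/2\quad\text{if }m\ge m_k\text{ and }\gamma_{kj}>0. \tag{16}$$
Choose integers $n_k\ge\max(k,\ m_k\max_j\gamma_{kj})$.

We define a Markov chain $J$ whose states are $0$ and the pairs $(k,j)$. Put
$$w_0=\tfrac12,\qquad w_{kj}=2^{-k-1}\lambda_{kj},\qquad\mu_0=Q .$$
Let $\theta_{kj}=\gamma_{kj}/(kn_k)$ if $\gamma_{kj}>0$, and let $\theta_s=1$ for all other states $s$. Then $0<\theta_s\le1$ and $c:=\sum_sw_s\theta_s\in[1/2,1]$. From state $s$, with probability $\theta_s$ the chain starts a new sojourn, in a state drawn from the law $\nu_{s'}=w_{s'}\theta_{s'}/c$. Otherwise the current sojourn continues.

The chain is irreducible, aperiodic and reversible with respect to $w$. Started from $w$, it is therefore stationary and absolutely regular [17, Theorem 3.2]. Given $J$, draw the $X_t$ independently with laws $\mu_{J_t}$. Each $X_t$ is a function of $J_t$ and independent noise, so $X$ is stationary and absolutely regular. Its marginal is $\sum_sw_s\mu_s=Q$.

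The sojourns after the initial one are i.i.d. Each has a state with law $\nu$. Given the state $s$, its length is geometric with parameter $\theta_s$, so the mean length is $1/c\le2$. Say that a sojourn has *level $k$* if its state is $(k,j)$ with $\gamma_{kj}>0$. By (15), this has probability at least $k/n_k$. Let $\Omega_k$ be the event, determined by $J$, that all of the following hold:

1. The first $n_k$ of these sojourns end by time $3n_k$.
2. At least $3n_k$ of the times $t\le8n_k$ have $J_t=0$.
3. One of the first $n_k$ sojourns has level $k$.
4. The first sojourn of level $k$, with state $(k,j)$ say, has length $m\ge\sqrt k\,n_k/\gamma_{kj}$.

Conditions 1 and 2 have probability tending to one, by the law of large numbers and the ergodic theorem. Condition 3 fails with probability at most $e^{-k}$. A geometric variable with parameter $\theta$ is smaller than $x$ with probability at most $\theta x$, so condition 4 fails with probability at most $k^{-1/2}$. Hence $P(\Omega_k)\to1$.

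Condition on a path $J$ in $\Omega_k$. Then $m_k\le m\le3n_k$. Pair the $m$ times of the sojourn in condition 4 with $m$ times $t\le8n_k$ at which $J_t=0$. The conditional law of $R_m$ is that of $R_m^{kj}$. From (14) with $n=8n_k$ and from (16) we get
$$P\Big(\|\Delta_{8n_k}\|^2_{\mathcal F}>p(1-p)\sqrt k/8\Big)\ge\frac{c_0}4P(\Omega_k).$$
This proves (d). Necessity in (b) follows from (a) and (d).

*Step 4: necessity in (c).* Assume (3) for every ergodic $X$. Then $\mathcal F$ is totally bounded, and by (d) condition (T) holds with some $h$. By Lemma 2.1, total boundedness and (13) imply (L). It therefore remains to prove (13), which also closes the circle of equivalences in (c).

Suppose that the infimum in (13) exceeds some $a>0$. Choose $M>0$ with $4Q(h-M)_+\le a/4$, and put $b=a/(16M)$.

We construct increasing finite partitions, starting from $\mathcal P_1=\{\mathcal X\}$. Given $\mathcal P_k$, choose a finite class $\mathcal G_k\subset\mathcal F_{1/k}$ and a mixture $Q=\sum_j\lambda_{kj}\mu_{kj}$, with all $\mu_{kj}$ equal to $Q$ on $\mathcal P_k$, such that
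$$\sum_j\lambda_{kj}\gamma_{kj}>a,\qquad\gamma_{kj}:=\gamma(\mathcal G_k,\mu_{kj}).$$
Lemma 2.1(b) gives $\gamma_{kj}\le4M+4\mu_{kj}(h-M)_+$. Hence $\sum_j\lambda_{kj}\min(\gamma_{kj},4M)\ge3a/4$. The set $I_k=\{j:\gamma_{kj}\ge a/2\}$ therefore satisfies
$$\sum_{j\in I_k}\lambda_{kj}\ge b. \tag{17}$$

Approximate each $g\in\mathcal G_k$ in $L_2(Q)$ by a simple function $\tilde g$, and let $\tilde{\mathcal G}_k$ be the resulting class. Since $\mu_{kj}\le Q/\lambda_{kj}$, the approximation can be made so close that
$$\sum_{g\in\mathcal G_k}Q(g-\tilde g)^2\le\frac1k,\qquad\gamma(\tilde{\mathcal G}_k,\mu_{kj})\ge\frac a4\quad(j\in I_k). \tag{18}$$
Let $\mathcal P_{k+1}$ be a finite refinement of $\mathcal P_k$ on whose cells all the $\tilde g$ are constant.

We now construct $X$ one partition at a time. Take independent variables $U_{kt},U'_{kt},\eta_{kt}$ for $k\ge1$ and $t\in\mathbb Z$. The first two are uniform on $[0,1]$, and $P(\eta_{kt}=j)=\lambda_{kj}$. For numbers $\theta_k\in(0,1)$ to be chosen, put $J_{kt}=\eta_{ks}$, where $s$ is the last time $\le t$ with $U'_{ks}\le\theta_k$.

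For a non-null cell $B\in\mathcal P_k$, let $\psi_k(B,j,\cdot)$ map the uniform law to the law $\mu_{kj}(\cdot\mid B)$ on the cells of $\mathcal P_{k+1}$. Define nested random cells by
$$Z_{1t}=\mathcal X,\qquad Z_{k+1,t}=\psi_k(Z_{kt},J_{kt},U_{kt}).$$
By induction $Z_{kt}$ has law $Q$ on $\mathcal P_k$. Indeed, for a cell $C\subset B$ of $\mathcal P_{k+1}$, the equality $\mu_{kj}(B)=Q(B)$ gives
$$P(Z_{k+1,t}=C)=\sum_j\lambda_{kj}\,Q(B)\,\frac{\mu_{kj}(C)}{\mu_{kj}(B)}=Q(C).$$
Thus $(Z_{kt})_{k\ge1}$ is distributed as the sequence of cells containing a point with law $Q$. Using one more independent uniform variable for each $t$, draw $X_t$ from the regular conditional law of such a point given its cells. Then $X_t$ has law $Q$ and lies in every $Z_{kt}$ a.s. The sequence $X$ is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

We choose the $\theta_k$ recursively. For fixed $k$ and $j$, the sequence $\psi_k(Z_{kt},j,U_{kt})$, $t\in\mathbb Z$, is stationary and ergodic. It has marginal $\mu_{kj}$ on $\mathcal P_{k+1}$, and it involves only $\theta_1,\dots,\theta_{k-1}$. By the conditional Lindeberg theorem, the finite vector
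$$T_n^{kj}\tilde g=\frac{\sum_{t=1}^n(\delta_t-p)\,\tilde g\big(\psi_k(Z_{kt},j,U_{kt})\big)}{\sqrt{np(1-p)}},\qquad\tilde g\in\tilde{\mathcal G}_k,$$
converges in law to $W_{\mu_{kj}}$. By (7) and (18) we can choose $n_k\ge k$ such that
$$P\big(\|T^{kj}_{n_k}\|^2_{\tilde{\mathcal G}_k}>a/8\big)\ge c_0/2\quad\text{for all }j\in I_k .$$
Put $\theta_k=1/(2n_k)$.

The event $\{J_{kt}=j\text{ for }1\le t\le n_k\}$ has probability at least $\lambda_{kj}/2$ and is independent of $T^{kj}_{n_k}$. On this event $S_{n_k}=T^{kj}_{n_k}$ on $\tilde{\mathcal G}_k$. These events are disjoint for different $j$, so (17) gives
$$P\big(\|S_{n_k}\|^2_{\tilde{\mathcal G}_k}>a/8\big)\ge bc_0/4 .$$
Also $E\max_{g\in\mathcal G_k}|S_{n_k}(g-\tilde g)|^2\le1/k$ by (18). Therefore $\|S_{n_k}\|_{\mathcal F_{1/k}}$ does not tend to zero in probability. By (5) and Theorem 2.1, neither does $\|\Delta_{n_k}\|_{\mathcal F_{1/k}}$. This contradicts (4). $\square$

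The next theorem makes (L) easier to check. Let $N(\varepsilon,\mathcal F,L_2(\mu))$ denote the covering number.

**Theorem 2.4.** *Let $\mathcal F$ be separable.*

*(a) Condition (L) holds if $\mathcal F$ has a positive envelope $F\in\mathcal L_2(Q)$ and*
$$\int_0^1\sup_\mu\sqrt{\log N\big(\varepsilon(\mu F^2)^{1/2},\mathcal F,L_2(\mu)\big)}\,d\varepsilon<\infty,$$
*where $\mu$ runs over finitely supported probability measures.*

*(b) For a class of sets, (T) and (L) are equivalent. Hence, under $\mathcal H$, either (3) holds for every ergodic $X$ with marginal $Q$, or $\|\Delta_n\|_{\mathcal F}$ is not $O_P(1)$ for some absolutely regular $X$ with this marginal.*

**Proof.** (a) Dudley's entropy bound [13, Chapter 11] gives (T) with $h=CF^2$. Put $s_n^2=\sup_{g\in\mathcal F_r}Q_ng^2$. By Theorem 2.1, $\limsup_ns_n\le r$ a.s. Dudley's bound also gives
$$\gamma(\mathcal F_r,Q_n)^{1/2}\le C\int_0^{s_n}\sqrt{\log N(\varepsilon,\mathcal F,L_2(Q_n))}\,d\varepsilon. \tag{19}$$
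Since $Q_nF^2\to QF^2$ a.s., (11) holds for every ergodic $X$. By the proof of Theorem 2.2, (3) holds under $\mathcal H$ for every ergodic $X$. Theorem 2.3(c) now gives (L).

(b) Assume (T) and let $A=\{h\le M\}$. Suppose the class shatters $x_1,\dots,x_d\in A$. Then
$$\frac d{\sqrt{2\pi}}-\sqrt d\le E\sup_C\sum_{i\le d}\zeta_i\big(1_C(x_i)-Q(C)\big)\le\sqrt{Md}. \tag{20}$$
So the trace of the class on $A$ is a Vapnik–Chervonenkis (VC) class. The covering numbers of $\mathcal F$ in $L_2(1_AQ_n)$ are therefore bounded by a fixed polynomial in $1/\varepsilon$ [4, Theorem 2.6.4]. Further,
$$\gamma(\mathcal F_r,Q_n)^{1/2}\le\gamma(\mathcal F_r,1_AQ_n)^{1/2}+2\big(Q_n(h1_{\{h>M\}})\big)^{1/2}.$$
Bound the first term as in (19). Let $n\to\infty$, then $r\to0$, then $M\to\infty$. This gives (11) for every ergodic $X$, and we conclude as in (a). The dichotomy follows from Theorem 2.3(c) and (d). $\square$

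The first example below shows that (L) goes beyond VC classes. The other two show that the three criteria in Theorem 2.3 are distinct.

**Example 1.** Let $\mathcal X=\mathbb N$ with $q_j=Q\{j\}>0$, and take all subsets of $\mathbb N$. Suppose $\sigma=\sum_j\sqrt{q_j}<\infty$. By the Cauchy–Schwarz inequality,
$$E\sup_C W_\mu(1_C)^2\le E\Big(\sum_j\sqrt{\mu\{j\}}\,|\zeta_j|\Big)^2\le\sigma\sum_j\mu\{j\}q_j^{-1/2}.$$
So (T) holds with $h(j)=2+2\sigma q_j^{-1/2}$, and under $\mathcal H$ we have (3) for every ergodic $X$. By the Borisov–Durst theorem [18, Section 7.3], this class is $Q$-Donsker only if $\sigma<\infty$. Here arbitrary ergodic dependence requires no condition beyond the one needed for i.i.d. data.

**Example 2.** Let $Q$ be uniform on $[0,1]^2$, and take the closed convex subsets of the square. The class is separable, by approximation with rational polygons. Its $L_2(Q)$-bracketing entropy is $O(1/\varepsilon)$ [4, Corollary 2.7.9], so it satisfies the assumptions of [1].

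By Fubini's theorem, every set of positive measure meets some circle in infinitely many points. Convex sets shatter every finite subset of a circle. Thus (20) fails for large $d$ on any set $\{h\le M\}$ of positive measure, and (T) cannot hold. Under $\mathcal H$, $\|\Delta_n\|_{\mathcal F}$ is not even bounded in probability for some absolutely regular sequence with uniform marginal.

**Example 3.** Let $Q$ be the uniform product measure on $\{-1,1\}\times\prod_{k\ge1}\{1,\dots,2^k\}^2$, with coordinates $s$ and $(y_k,z_k)$. Let $\mathcal G_k$ consist of the functions
$$2^{-k/2}\,s\,1\{y_k=j\}\,\tau(z_k),\qquad j\le2^k,\quad\tau:\{1,\dots,2^k\}\to\{-1,1\}.$$
Put $\mathcal F=\{0\}\cup\bigcup_k\mathcal G_k$. We show that $\mathcal F$ is $Q$-Donsker and satisfies (T), but not (L).

Put $e_{ji}=s1\{y_k=j,z_k=i\}$. For any linear process $Z$,
$$\|Z\|_{\mathcal G_k}^2\le\max_j\sum_i(Ze_{ji})^2. \tag{21}$$
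For a probability measure $\mu$ this gives $E\|W_\mu\|_{\mathcal G_k}\le1$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|W_\mu\|_{\mathcal G_k}\le2^{-k}$. Summing the variances yields $\gamma(\mathcal F,\mu)^{1/2}\le2$, so (T) holds with $h=4$.

Let $G_n=\sqrt n(Q_n-Q)$ for i.i.d. observations. Expanding the fourth moment gives
$$E\Big(\sum_i(G_ne_{ji})^2\Big)^2\le3\cdot4^{-k}+2^{-k}/n .$$
By (21), $E\|G_n\|^4_{\mathcal G_k}\le3\cdot2^{-k}+1/n$. The Efron–Stein inequality gives $\operatorname{Var}\|G_n\|_{\mathcal G_k}\le2^{-k}$. Hence
$$E\sup_{k>m}\|G_n\|_{\mathcal G_k}\le(3\cdot2^{-m}+1/n)^{1/4}+2^{-m/2}.$$
The remaining part of $\mathcal F$ is finite, so $\mathcal F$ is $Q$-Donsker.

Finally, $\mathcal G_k\subset\mathcal F_r$ for large $k$, and $\gamma(\mathcal G_k,Q(\cdot\mid y_k=j))\ge2/\pi$ for every $j$. By Lemma 2.1(b), weights as in (L) would satisfy $\max_lE_Q(h_l\mid y_k)\ge2/\pi$ for all large $k$. But approximation by functions of finitely many coordinates shows that $E_Q(h_l\mid y_k)\to Qh_l$ in $L_1(Q)$. So (L) fails for $\varepsilon<2/\pi$.

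For this class, under $\mathcal H$, (3) holds along every absolutely regular sequence and fails along some ergodic sequence.

## 3. Application to random censoring

In [1] the process (2) is used to test the Koziol–Green model with i.i.d. data. We now let the lifetimes share a random environment.

Let $(\xi_k)$ be a stationary ergodic sequence in a standard Borel space. It may contain both observed covariates and unobserved frailties. Given this sequence, let all lifetimes $T_k$ and censoring times $C_k$ be independent, with continuous survival functions $S_T(\cdot\mid\xi_k)$ and $S_C(\cdot\mid\xi_k)$. Put
$$Y_k=\min(T_k,C_k),\qquad\delta_k=1\{T_k\le C_k\},\qquad X_k=(Y_k,\xi_k),$$
and assume $0<P(\delta_1=1)<1$. Then $X$ is stationary and ergodic, and (1) holds.

The conditional Koziol–Green model states that
$$S_C(t\mid\xi)=S_T(t\mid\xi)^\alpha\quad\text{for a constant }\alpha>0. \tag{22}$$
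Under (22),
$$P(Y_k>t,\ \delta_k=1\mid\xi_k)=\frac{S_T(t\mid\xi_k)^{1+\alpha}}{1+\alpha}=\frac{P(Y_k>t\mid\xi_k)}{1+\alpha}.$$
So $\mathcal H$ holds with $p=1/(1+\alpha)$.

Let $\mathcal F$ be a separable class satisfying (L). Under (22), Theorem 2.2 gives $\|a_n\Lambda_n\|_{\mathcal F}\Rightarrow\|G\|_{\mathcal F}$. If instead $\|\Lambda\|_{\mathcal F}>0$, Theorem 2.1 shows that this statistic tends to infinity a.s.

The simplest choice is the class of sets $\{y\le t\}$, which does not require the environment to be observed. Let $H$ be the continuous distribution function of $Y_1$, and let $B$ be a standard Brownian bridge. Under (22), in the supremum norm,
$$\frac{\sum_{k\le n}(\delta_k-p_n)1\{Y_k\le\cdot\,\}}{\sqrt{np_n(1-p_n)}}\Rightarrow B(H(\cdot)).$$
The Kolmogorov critical values thus remain asymptotically valid in every stationary ergodic environment.

When covariates are observed, Theorem 2.4 allows any separable VC class in the variables $(y,\xi)$, such as rectangles or half-spaces. Example 2 shows the limit of this robustness. The statistic indexed by convex regions of a uniformly distributed planar covariate converges for i.i.d. data, yet it can be unbounded in probability under (22) in an absolutely regular environment.
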